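# GELU from Rational Networks without Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Tang and Townsend: rational neural networks approximate GELU on $[-1,1]$ to accuracy $\varepsilon$ with size $\mathcal O((\log\log(1/\varepsilon))^3)$, and size $\Omega(\log\log(1/\varepsilon))$ is necessary. The usual construction sends the input through the arithmetic-geometric mean (AGM), so it must approximate a square root at every step. We use the AGM only to choose the weights. One change of variables then gives a rational recurrence for the logarithm, and Newton's method turns it into GELU. The construction uses only calculus and lowers the exponent from $3$ to $2$. The lower bound follows by interpolating a denominator at the poles of GELU.

## 1. Introduction

Composition lets a small rational network represent a rational function of exponentially large degree. Tang and Townsend [10] use this to emulate GELU with a network whose size is polynomial in $\log\log(1/\varepsilon)$. That result drives their exponential separation between rational and smooth activations.

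Their construction nests three iterations. A minimax iteration approximates square roots. Two AGM stages, linked by theta-function identities, use those roots to approximate a logarithm. Halley's method then inverts $\operatorname{artanh}$. The errors in the roots must be followed through both AGM stages.

The innermost iteration is needed because the input is a starting value of the AGM. We put the input in a different place:

$$
J(x)=\int_0^\infty \frac{x^2}{x^2+t^2}\,\frac{dt}{\sqrt{(t^2+a^2)(t^2+b^2)}} .
$$

When $b\ll x\ll a$, the measure is nearly a multiple of $dt/t$, so $J$ is nearly an affine function of $\log x$. When $a=b$, the function $J$ is rational. AGM steps on $(a,b)$ lead from the first case to the second, and each acts on $x$ by the rational map $x\mapsto (x+ab/x)/2$. Square roots are taken only of constants, which the network stores as weights.

### Contributions.

- We approximate the logarithm by a single rational recurrence of length $\mathcal O(\log\log(1/\varepsilon))$. Its steps come from an exact identity, so errors arise only at its two ends.
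- We deduce the GELU upper bound with exponent $2$. No root subnetwork, theta function, asymptotic formula for elliptic integrals, or stability analysis of the AGM is needed.
- We prove the GELU lower bound without potential theory.
- We recover the converse bound and the network-level separation, each in one paragraph.

## 2. Related Work

The approximation theory of rational networks was developed by Telgarsky [11] and by Boullé, Nakatsukasa and Townsend [4]. Passing from degree bounds to size bounds follows [4, 10]. Our maps $x\mapsto(x+ab/x)/2$ are, up to scaling, those used to compose Zolotarev approximations of the sign function [8].

Computing $\log$ by the AGM and $\exp$ by Newton inversion goes back to Salamin [2] and Brent [5]. The closest elementary treatment is Newman's [9], which avoids elliptic function theory and from which we take the substitution in Lemma A.1. These methods run the AGM on the input, so a rational implementation still needs a root iteration and a bound on its propagated error. Ahrendt [1], answering a question of Borwein and Borwein (see [3]), computed $n$ bits of $\exp$ with $\mathcal O(\log^2 n)$ arithmetic operations. We therefore claim no priority for the exponent $2$. Our comparison with [1] is limited to its stated bound.

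The function $J$ is a complete elliptic integral of the third kind, and Lemma A.1 is its classical Gauss transformation; see Fettis [7] and Carlson [6]. Our contribution is to use this transformation, with fixed $a$ and $b$, as a rational circuit for the logarithm. We know of no earlier use of it for this purpose.

## 3. Rational Neural Networks

We use the model of [10]. A rational network alternates affine maps with layers that apply one rational activation entrywise. The activation may change between layers. Its numerator and denominator have degree at most a fixed $D\ge2$, and its denominator does not vanish on the values it receives. The *size* is the number of trainable parameters, with absent connections not counted. It is at least the number of hidden neurons.

We describe networks by *programs* with a bounded number of registers. An instruction forms an affine combination of registers, a product of two registers, or the reciprocal of a register whose value is always at least $1/2$.

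**Lemma 3.1.** *On a compact interval, a program with $T$ instructions is computed exactly by a constant-width rational network of size $\mathcal O(T)$ with activations $z^2$ and $1/z$.*

*Proof.* A squaring layer computes $uv=\frac14((u+v)^2-(u-v)^2)$. Taking $u=1$ carries the other registers forward. Two reciprocal layers compute

$$
\Bigl(1+\frac1{3z-1}\Bigr)^{-1}=1-\frac1{3z}\qquad(z\ge\tfrac12),
$$

and hence $1/z$. They carry every other register $v$ forward as $1/(1/(v+\Lambda))-\Lambda$, where $\Lambda>\max|v|$. Affine instructions are absorbed into the weights. ∎

## 4. Our Theoretical Results

Write $\|\cdot\|$ for the uniform norm on $[-1,1]$. Asymptotic bounds refer to $\varepsilon\to0$, and upper bounds are read as $\mathcal O(1)$ when $\varepsilon$ is bounded away from $0$. As in [10], GELU means

$$
G(x)=\frac x2\bigl(1+\tanh P(x)\bigr)=\frac{x}{1+e^{-2P(x)}},\qquad P(x)=\alpha(x+\beta x^3),
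$$

with $\alpha=\sqrt{2/\pi}$ and $\beta=0.044715$. Note that $\|P\|=\alpha(1+\beta)<1$.

### 4.1 Approximating GELU by Rational Networks

The following statement contains [10, Theorem 4.1].

**Theorem 4.1 (Rational networks for GELU).** *For every $0<\varepsilon<1$ there is a constant-width rational network $R:[-1,1]\to[-1,1]$ of size*

$$
\mathcal O\bigl((\log\log(1/\varepsilon))^2\bigr)
$$

*with $\|R-G\|\le\varepsilon$. Every rational network with this accuracy has size $\Omega(\log\log(1/\varepsilon))$.*

The proof is in Appendix A.

### 4.2 Approximating Rational Functions by GELU Networks

For the opposite direction we keep the targets of [10], but estimate slopes in place of curvatures. Put $K=\max\{1,\sup_{\mathbb R}|G'|\}<\infty$.

**Theorem 4.2 (Converse bound).** *Let $0<\eta\le1$ and $r_\eta(x)=\eta^2/(x^2+\eta^2)$. If a GELU network $F$ has weights bounded in absolute value by $W$ and $\|F-r_\eta\|\le1/8$, then its size is at least*

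$$
\frac{\log(1/(4\eta))}{\log(1+KW)} .
$$

The proof is in Appendix B. Taking $\eta=\sqrt\varepsilon$ gives the $\Omega(\log(1/\varepsilon))$ bound of [10, Theorem 4.2]. Since $r_\eta$ is a single rational neuron, taking $\eta=\varepsilon^{kM}$ gives the worst-case bound $\Omega(kM\log(1/\varepsilon))$ for targets with $M$ layers of at most $k$ nodes, again for bounded GELU weights.

### 4.3 From One Activation to a Full Network

We use the normalization of [10, Appendix C].

**Corollary 4.3 (Full networks).** *Let $f:[-1,1]^d\to[-1,1]$ be a GELU network of size $S$, with $M$ layers of at most $k$ nodes. Suppose the weights $a$ and bias $b$ of each node satisfy $\|a\|_1+|b|\le1$. Then a rational network of size*

$$
\mathcal O\bigl(S+kM(\log M+\log\log(1/\varepsilon))^2\bigr)
$$

*approximates $f$ uniformly to within $\varepsilon$.*

The proof is in Appendix C.

## 5. Limitations and future work

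As in [10], the weights are arbitrary real numbers and arithmetic is exact. We do not count the cost of computing the weights, and we make no claim about bit complexity or training. Remark A.4 saves a further factor of $\log\log\log(1/\varepsilon)$, but we do not know whether size $\mathcal O(\log\log(1/\varepsilon))$ is attainable for GELU.

## Appendix A. Rational Approximation of GELU

### A.1 The construction

Fix an integer $m\ge2$ and put $\delta=4^{-2^m}\le1/256$. Define constants, independent of the network's input, by

$$
a_0=1/\delta,\qquad b_0=\delta,\qquad a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j}.
$$

Then $a_j\ge b_j\ge b_1=1$ for $j\ge1$. For $x>0$ set

$$
w_j(t)=\frac1{\sqrt{(t^2+a_j^2)(t^2+b_j^2)}},\qquad
I_j=\int_0^\infty w_j(t)\,dt,\qquad
J_j(x)=\int_0^\infty\frac{x^2}{x^2+t^2}\,w_j(t)\,dt .
$$

#### Step 1: An exact rational recurrence

**Lemma A.1 (Gauss transformation).** *With $c=a_jb_j$ and $x'=(x+c/x)/2$,*

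$$
J_j(x)=\frac12 I_{j+1}+\frac12\,\frac{x^2-c}{x^2+c}\,J_{j+1}(x').
$$

*Proof.* Substitute $s=(t-c/t)/2$, which maps $(0,\infty)$ increasingly onto $\mathbb R$. Expanding both sides shows that, for every $x>0$,

$$
(x^2+t^2)(x^2+c^2/t^2)=4x^2(x'^2+s^2). \tag{1}
$$

The cases $x=a_j$ and $x=\sqrt c$ read

$$
4t^2(s^2+a_{j+1}^2)=(t^2+a_j^2)(t^2+b_j^2),\qquad 4t^2(s^2+b_{j+1}^2)=(t^2+c)^2 .
$$

Since $ds=(t^2+c)\,dt/(2t^2)$, they give $w_{j+1}(s)\,ds=2w_j(t)\,dt$. Changing the sign of $s$ replaces $t$ by $c/t$, so

$$
J_j(x)=\frac12\int_0^\infty\Bigl[\frac{x^2}{x^2+t^2}+\frac{x^2}{x^2+c^2/t^2}\Bigr]w_{j+1}(s)\,ds .
$$

By (1) and $2xx'=x^2+c$, the bracket equals

$$
1+\frac{x^4-c^2}{4x^2(x'^2+s^2)}=1+\frac{x^2-c}{x^2+c}\cdot\frac{x'^2}{x'^2+s^2}.
$$

Integrating gives the identity. ∎

#### Step 2: Approximating the logarithm

**Lemma A.2 (Logarithm block).** *A program with $\mathcal O(m)$ instructions computes a function $L$ with $|L(x)-\log x|\le4\delta$ on $[1/2,2]$.*

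*Proof.* Start from $(x_0,p_0,\sigma_0)=(x,1,0)$ and perform $n=2m+3$ steps of

$$
x_{j+1}=\frac12\Bigl(x_j+\frac{a_jb_j}{x_j}\Bigr),\qquad
p_{j+1}=\frac{p_j}2\cdot\frac{x_j^2-a_jb_j}{x_j^2+a_jb_j},\qquad
\sigma_{j+1}=\sigma_j+\frac{I_{j+1}}2\,p_j .
$$

Then $|p_n|\le2^{-n}$, and Lemma A.1 gives $J_0(x)=\sigma_n+p_nJ_n(x_n)$ exactly. Output

$$
L(x)=\frac{\sigma_n+p_n\widetilde J(x_n)-J_0(1)}{\delta},
$$

where

$$
\widetilde J(x)=\int_0^\infty\frac{x^2}{x^2+t^2}\,\frac{dt}{t^2+a_n^2}=\frac{\pi x}{2a_n(x+a_n)} .
$$

Since $x_{j+1}\ge\sqrt{a_jb_j}\ge1$, every input-dependent divisor is at least $1/2$. So this is a program of length $\mathcal O(m)$. There are two errors to bound.

*The error at $j=0$.* We have $w_0(t)=\delta g(t)/t$, where $g(t)=(1+\delta^2t^2)^{-1/2}(1+\delta^2/t^2)^{-1/2}$. Hence

$$
\frac{J_0(x)-J_0(1)}\delta=\int_0^\infty\frac{(x^2-1)\,t}{(x^2+t^2)(1+t^2)}\,g(t)\,dt .
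$$

With $g$ replaced by $1$, the integrand has antiderivative $\frac12\log\frac{1+t^2}{x^2+t^2}$, so the integral is $\log x$. The inequality $1-(1+v^2)^{-1/2}\le v$ for $v\ge0$ gives $0\le1-g(t)\le\delta(t+1/t)$. This replacement therefore costs at most

$$
\delta\int_0^\infty\frac{|x^2-1|}{x^2+t^2}\,dt=\frac{\pi\delta}2\Bigl|x-\frac1x\Bigr|\le\frac{3\pi}4\,\delta .
$$

*The error at $j=n$.* The ratios $\kappa_j=a_j/b_j\ge1$ satisfy $\kappa_{j+1}=(\kappa_j^{1/2}+\kappa_j^{-1/2})/2$, so

$$
\kappa_{j+1}\le\sqrt{\kappa_j},\qquad \frac{\kappa_{j+1}-1}8\le\Bigl(\frac{\kappa_j-1}8\Bigr)^2 .
$$

As $\kappa_0=2^{2^{m+2}}$, the first inequality gives $\kappa_{m+2}\le2$. Applying the second $m+1$ times gives $\kappa_n-1\le8\cdot8^{-2^{m+1}}\le8\delta^2$. Since $w_n(t)$ lies between $1/(t^2+a_n^2)$ and $1/(t^2+b_n^2)$,

$$
0\le J_n-\widetilde J\le\frac\pi2\Bigl(\frac1{b_n}-\frac1{a_n}\Bigr)\le\frac\pi2(\kappa_n-1)\le4\pi\delta^2 .
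$$

This contributes at most $2^{-n}\cdot4\pi\delta\le\pi\delta/2$ to the error in $L$. The two errors sum to at most $5\pi\delta/4<4\delta$. ∎

#### Step 3: Newton's method and GELU

**Lemma A.3 (Exponential block).** *Let $|u|\le1/4$, $y_0=1$, and*

$$
y_{k+1}=y_k\bigl(1+u-L(y_k)\bigr).
$$

*Then every $y_k$ lies in $[1/2,2]$, and $|u-\log y_m|\le17\delta$.*

*Proof.* Put $\theta_k=4^{-2^k}$. We show by induction that $y_k>0$ and that $e_k=u-\log y_k$ satisfies $|e_k|\le\theta_k+16\delta$. This holds for $k=0$.

If it holds for $k$, then $|\log y_k|\le1/2+1/16<\log2$, so Lemma A.2 applies to $y_k$. The residual $v=u-L(y_k)$ satisfies $|v-e_k|\le4\delta$ and $|v|\le\theta_k+20\delta<1/3$. Thus $y_{k+1}>0$ and $|v-\log(1+v)|\le v^2$, whence

$$
|e_{k+1}|=|e_k-\log(1+v)|\le4\delta+(\theta_k+20\delta)^2\le\theta_{k+1}+14\delta+400\delta^2\le\theta_{k+1}+16\delta .
$$

Finally, $\theta_m=\delta$. ∎

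*Proof of the upper bound in Theorem 4.1.* For $x\in[-1,1]$, take $u=-P(x)/4$ and output

$$
R(x)=\frac{x}{1+y_m^8}\in[-1,1].
$$

We have $G(x)=x/(1+e^{8u})$, and $v\mapsto1/(1+e^{8v})$ is $2$-Lipschitz. Hence

$$
\|R-G\|\le34\cdot4^{-2^m}.
$$

The program calls $L$ exactly $m$ times and reuses its registers. Lemma 3.1 therefore gives a constant-width network of size $\mathcal O(m^2)$. The least $m\ge2$ with $34\cdot4^{-2^m}\le\varepsilon$ is $\mathcal O(\log\log(1/\varepsilon))$. ∎

The next two remarks are not needed for the theorem.

**Remark A.4 (A slightly smaller network).** In Lemma A.3, replace $1+v$ by $T(v)=\sum_{i=0}^m v^i/i!$. For $|v|\le1/3$ we have $T(v)\ge1/2$ and $(v-\log T(v))'=v^m/(m!\,T(v))$, so $|v-\log T(v)|\le|v|^{m+1}$. The same induction works with $\theta_k=4^{-(m+1)^k}$, because $(\theta_k+20\delta)^{m+1}\le\theta_{k+1}+7\delta$ by the mean value theorem. Each step still costs $\mathcal O(m)$, and $\mathcal O(m/\log m)$ steps suffice. The size becomes $\mathcal O(m^2/\log m)$.

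**Remark A.5 (Bounded weights).** By induction $x_j\in[b_j,a_j]$, so all constants and intermediate values are smaller in absolute value than $\Lambda=C\delta^{-2}$, for an absolute constant $C$. Compute $\delta^{-2}$ by squaring $4$ a total of $m+1$ times, and keep $\Lambda$ in a register. Produce each constant $c$ as $(c/\Lambda)\cdot\Lambda$, and use the same register for the shifts in Lemma 3.1. All parameters are then bounded independently of $\varepsilon$, and the order of the size is unchanged.

### A.2 Limits of rational approximation

Let $R$ be a rational network with $N$ hidden neurons and $\|R-G\|\le\varepsilon<1$.

#### Step 1: From size to degree

Process the neurons in order. Suppose the input and all outputs so far are written over a common denominator, with all polynomials of degree at most $d$. The next neuron is then a quotient of polynomials of degree at most $Dd$. Multiplying the two denominators gives a common representation of degree at most $(D+1)d$. Thus $R=A/B$ with

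$$
\deg A,\ \deg B\le d:=(D+1)^N .
$$

Normalize so that $\|B\|=1$. Then $\|A\|\le2$.

#### Step 2: From degree to accuracy

We show that $B$ is small at $d+1$ poles of $G$. For an entire function $f$ and $\rho\ge1$, let

$$
M_f(\rho)=\max_{|\zeta|=\rho}\bigl|f\bigl((\zeta+\zeta^{-1})/2\bigr)\bigr|,
$$

so that $M_f(1)=\|f\|$. We use three textbook forms of the maximum principle:

- $|f(iy)|\le M_f(\rho)$ for real $y$ with $|y|\le(\rho-\rho^{-1})/2$.
- $M_f(\rho)\le\rho^d\|f\|$ if $f$ is a polynomial of degree at most $d$ (Bernstein's inequality).
- $M_f(\rho)^2\le M_f(1)\,M_f(\rho^2)$ (Hadamard's three-circles theorem).

On the imaginary axis, $e^{-2P(iy)}=e^{i\varphi(y)}$ with $\varphi(y)=2\alpha(\beta y^3-y)$, and $\varphi'(y)>2\pi$ for $y\ge7$. For each $k=0,\dots,d$, the function $1+e^{-2P}$ therefore has a zero $z_k\in i[7+2k,\,8+2k]$. These zeros are at least $1$ apart.

The entire function

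$$
H(z)=\bigl(1+e^{-2P(z)}\bigr)A(z)-zB(z)
$$

equals $(1+e^{-2P})B\,(R-G)$ on $[-1,1]$, so $\|H\|\le9\varepsilon$. Take $\rho=4d+17$. On the ellipse with parameter $\rho^2$ we have $|z|\le\rho^2$ and $|P(z)|\le\rho^6$. Bernstein's inequality gives

$$
M_H(\rho^2)\le\bigl(2+2e^{2\rho^6}+\rho^2\bigr)\rho^{2d}=e^{\mathcal O(d^6)} .
$$

Since $7\le|z_k|\le2d+8\le(\rho-\rho^{-1})/2$, the three-circles theorem yields

$$
|B(z_k)|\le|z_kB(z_k)|=|H(z_k)|\le M_H(\rho)\le\sqrt\varepsilon\,e^{\mathcal O(d^6)} .
$$

Lagrange interpolation of $B$ at $z_0,\dots,z_d$ now gives

$$
1=\|B\|\le(d+1)(2d+9)^d\max_k|B(z_k)|\le\sqrt\varepsilon\,e^{\mathcal O(d^6)} .
$$

Hence $\log(1/\varepsilon)=\mathcal O((D+1)^{6N})$, and so $N=\Omega(\log\log(1/\varepsilon))$. This completes the proof of Theorem 4.1. ∎

**Remark A.6.** At this point [10, Appendix A] asserts that the best error in degree $d$ is at least $Cq^{-d}$, for fixed $C>0$ and $q>1$. That intermediate estimate is too strong. Replacing the exponential in $G$ by its Taylor polynomial of degree $k$ gives a rational function of degree $3k$ with error $\mathcal O(2^k/k!)$. The argument above shows that the size bound stated in [10] is nevertheless correct.

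## Appendix B. GELU Approximation of Rational Functions

*Proof of Theorem 4.2.* Suppose $F$ has $S$ connections. By the chain rule, $F'$ is a sum over input-output paths, and a path with $\ell$ connections contributes at most $(KW)^\ell$ in absolute value. A path is determined by its set of connections, so

$$
\|F'\|\le\sum_{\ell=0}^S\binom S\ell(KW)^\ell=(1+KW)^S .
$$

On the other hand, $r_\eta(0)-r_\eta(\eta)=1/2$ forces $F(0)-F(\eta)\ge1/4$. Thus $\|F'\|\ge1/(4\eta)$, and taking logarithms gives the claim. ∎

## Appendix C. Approximation of Full Networks

*Proof of Corollary 4.3.* As in [4, 10], replace every activation by the network of Theorem 4.1, here with tolerance $\varepsilon'=\varepsilon/(MK^M)$. Parallel copies use the same activation in each layer, so the result is a rational network. Both $G$ and its replacement map $[-1,1]$ into itself, so the normalization keeps all pre-activations in $[-1,1]$. The largest error $E_\ell$ in layer $\ell$ satisfies $E_0=0$ and $E_{\ell+1}\le KE_\ell+\varepsilon'$. Hence $E_M\le MK^M\varepsilon'=\varepsilon$. There are at most $kM$ copies, each of size $\mathcal O((\log M+\log\log(1/\varepsilon))^2)$. Since they have constant width, connecting them takes $\mathcal O(S)$ parameters. ∎
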